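# Private Geometric Median in an Arbitrary Norm: Phase Transitions at Ratios 2 and 3

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, about $\sqrt d$ datapoints suffice to privately approximate the cost of the geometric median within any constant factor $c>1$. We ask what happens when distances are measured in an arbitrary norm on $\mathbb R^d$. The exponent of $d$ then depends on $c$, and it jumps at $c=2$ and at $c=3$. Under concentrated differential privacy, every ratio below 2 requires $\Omega(d)$ samples in some norm. Every ratio above 2 is achievable in every norm with $\tilde O(d^{3/4})$ samples, and the exponent $3/4$ is optimal as $c\downarrow2$. Every ratio above 3 is achievable with the optimal $\tilde O(\sqrt d)$ samples, while every ratio below 3 requires $\tilde\Omega(d^{2/3})$. Both jumps persist under approximate differential privacy.

## 1 Introduction

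The price of differential privacy (DP) in convex optimization depends on the geometry of the problem. It is typically $\sqrt d$ samples in Euclidean space, whereas methods that work in every norm need about $d$. We examine this gap for the *geometric median* (GM). Given a norm $\|\cdot\|$ on $\mathbb R^d$ and a dataset $X=(x_1,\dots,x_n)$, let

$$f(\theta;X)=\frac1n\sum_{i=1}^n\|\theta-x_i\|,\qquad \theta^\star\in\arg\min_\theta f(\theta;X),\qquad \mathsf{OPT}=f(\theta^\star;X).$$

The GM is a robust aggregator in every normed space [Min15], and the natural norm to use is the one in which error is measured.

Haghifam, Steinke and Ullman [HSU24] showed that the Euclidean GM admits a private *multiplicative* guarantee. Following them, we assume that $\|x_i\|\le R$ and allow a tiny additive error $r<R$. We call an algorithm a **$c$-approximation** if, on every such dataset and with probability at least $2/3$, its output satisfies

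$$f(\hat\theta;X)\le c\cdot\mathsf{OPT}+r.$$

Under $\rho$-zero-concentrated DP ($\rho$-zCDP), they obtain every constant $c>1$ from $\tilde O(\sqrt{d/\rho})$ samples. Here and below, $\tilde O$ hides logarithms of $d$ and $R/r$.

**Baseline for General Norms.** The structural facts behind their warm-up phase use only the triangle inequality, but their optimization steps are Euclidean. One can substitute the exponential mechanism [MT07] or the general-norm optimizer of [GLLST23]. In the worst norm, both give a sample bound linear in $d$, and a larger constant $c$ does not lower the exponent. This suggests a question: *in an arbitrary norm, can a worse approximation ratio buy a smaller power of the dimension, and at which ratios?*

| Ratio | Sufficient in every norm | Necessary in some norm |
|---|---|---|
| $1<c<2$ | $d$ | $d$ |
| $2<c<2+\frac1{2L-1}$, any integer $L\ge1$ | $d^{3/4}$ | $d^{\frac34-\frac1{8L+4}}$ |
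| $2<c<3$ (the case $L=1$) | $d^{3/4}$ | $d^{2/3}$ |
| $c>3$ | $d^{1/2}$ | $d^{1/2}$ |

*Table 1: Bounds on $n\sqrt\rho$ under $\rho$-zCDP, omitting logarithmic factors. The upper bound $d$ and the lower bound $d^{1/2}$ follow from standard arguments.*

### 1.1 Contributions

To state the results compactly, take $R/r=d$ and $\rho=1$. Let $\gamma(c)$ be the infimum of those $\gamma$ such that, for all large $d$, every norm on $\mathbb R^d$ admits a private $c$-approximation whenever $n\ge d^\gamma$. Theorems 3.2 and 4.1 give the following.

**Theorem 1.1.** *We have $\gamma(c)=1$ for $1<c<2$, and $\gamma(c)=\frac12$ for $c>3$. For $2<c<3$,*

$$\tfrac23\le\gamma(c)\le\tfrac34,\qquad\text{and}\qquad\lim_{c\downarrow2}\gamma(c)=\tfrac34 .$$

**Ratio 3.** We work in coordinates where Gaussian noise is small in both the norm and its dual. Even there, datapoints and gradients can be too long, in the Euclidean sense, to be averaged privately. We therefore compute a median for a weaker norm whose gradients are short. This splits each residual into a part that is short enough to average and a part that can be discarded at a total cost of about $\mathsf{OPT}$.

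**Ratio 2.** The mean is a 2-approximation, but estimating it privately can take about $d$ samples, as it does in $\ell_1$. We show that its *cost* can be matched with $d^{3/4}$ samples. By releasing $\exp(\tilde O(\sqrt d))$ linear statistics, we confine the mean to a convex set on which the loss is essentially $d^{1/4}$-Lipschitz in the Euclidean norm.

**Lower Bounds.** Our main construction shows that the threshold 3 and the exponent $3/4$ are both optimal. The difficulty is that a random datapoint is already a 2-approximation in expectation. The norm must therefore expose every private imitation of a datapoint, or of an average of datapoints. We build such a norm in $L$ levels, each of which catches averages of a different size.

### 1.2 Related Work

The closest works are [HSU24] and its nearly linear-time successor [KLTY25]. Both are Euclidean. Private convex optimization in other norms is studied in [AFKT21, BGN21, GLLST23]. On the unit ball, [GLLST23] obtains excess error $O(\sqrt{Hd\log(1/\delta)}/(n\varepsilon))$, where $H$ is the range of a strongly convex regularizer. For $\ell_\infty$, $H$ is of order $d$. These works bound additive error and do not consider a trade-off between the ratio and the exponent of $d$.

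We borrow several tools. The two-phase design and the quantile radius come from [HSU24]. Error bounds in terms of Gaussian width are due to [TTZ14]. We prove a version that needs no regularizer, using Gaussian smoothing as in [ALST14]. Decomposing datapoints along a net for query release appears in [BBNS19]. Our use of expanders follows the membership data structure of [BMRV02].

For approximate DP, we combine the fingerprinting calculation [BUV14, DSSUV15] with the Gaussian log-Sobolev inequality [Gro75]. That inequality is also used for privacy lower bounds in [DPI27].

### 1.3 Notation

Let $K$ be the unit ball of $\|\cdot\|$, and let $K^\circ$ be the unit ball of the dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. A bar denotes an average over $i\in[n]$, and $C$ denotes an absolute constant. We always take $0<\rho\le1$.

By the theorem of Figiel, Tomczak-Jaegermann and Pisier [Pis89, Ch. 3], we may choose data-independent linear coordinates in which

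$$\mathbb E\|G\|\le\sqrt\kappa,\qquad \mathbb E\|G\|_*\le\sqrt\kappa,\qquad \kappa=Cd\log(2d). \tag{1}$$

Sections 2 and 3 use these coordinates. Convexity gives $\|\bar x-\theta^\star\|\le\mathsf{OPT}$, and hence

$$f(\bar x;X)\le2\,\mathsf{OPT}. \tag{2}$$

## 2 Private Localization

The warm-up phase finds a ball that contains $\theta^\star$ and has radius $O(\mathsf{OPT}+r)$. We first solve the problem inside a known ball, and then use that solution to shrink the ball.

### 2.1 Step 1: Ratio 3 in a Known Ball

**Definition 2.1.** A *$(c,\eta)$-solver of size $N$* provides, for every $\rho$ and every $n\ge N/\sqrt\rho$, a $\rho$-zCDP algorithm on $K^n$ whose output satisfies $f(\hat\theta;X)\le c\,\mathsf{OPT}+\eta$ with probability at least $1/2$.

**Lemma 2.2.** *Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, with Gaussian width $w=\mathbb E\max_{\theta\in\Theta}\langle G,\theta\rangle$. Let each loss $\ell_x:\mathbb R^d\to\mathbb R$ be convex and $s$-Lipschitz in $|\cdot|$. There is a $\rho$-zCDP algorithm that minimizes $\frac1n\sum_i\ell_{x_i}$ over $\Theta$ with expected excess error at most $3sw/(n\sqrt\rho)$.*

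**Algorithm 1: $\mathtt{SplitAndAverage}$**

1. Let $\ell_x(\theta)=\min\{\|a\|+|b|:a+b=x-\theta\}$.
2. Apply Lemma 2.2 on $\Theta=2K$ with budget $\rho/2$, obtaining $\theta_0$.
3. For each $i$, compute a minimizing split $x_i-\theta_0=a_i+b_i$ by a fixed rule.
4. Output $\hat\theta=\theta_0+\bar b+\frac6{n\sqrt\rho}G$.

**Theorem 2.3.** *Algorithm 1 is a $(3,\eta)$-solver of size $30\sqrt\kappa/\eta$.*

Given the coordinates (1), the algorithm solves only polynomially many convex programs involving the norm.

### 2.2 Step 2: Shrinking the Ball

Let $\Delta$ be the smallest radius of a ball around $\theta^\star$ that contains at least $0.99n$ datapoints. By Markov's inequality, $\Delta\le100\,\mathsf{OPT}$. Put $J=\lceil\log_2(4R/r)\rceil$. We halve the radius $J$ times using Algorithm 1, and keep the smallest ball that still holds most of the data.

**Theorem 2.4.** *There is a $\rho$-zCDP algorithm with the following guarantee. If $n\sqrt\rho\ge C\sqrt{\kappa J}\log(2J/\beta)$, then with probability at least $1-\beta$ it outputs $(z,\hat R)$ satisfying*

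$$\|z-\theta^\star\|\le3\hat R\qquad\text{and}\qquad\hat R\le\max\{100\Delta,r\}.$$

## 3 Private Fine-tuning

### 3.1 Matching the Cost of the Mean

Put $s=\kappa^{1/4}$. Sudakov's inequality [Pis89, Ch. 5] states that a set of Gaussian width $w$ has a Euclidean $s$-net of size $\exp(O(w^2/s^2))$. By (1), there are therefore $s$-nets $\mathcal U\subset K$ and $\mathcal V\subset K^\circ$, both of size $\exp(O(\sqrt\kappa))$.

**Algorithm 2: $\mathtt{MatchTheMean}$** (steps 2, 3 and 5 each have budget $\rho/3$)

1. Write $x_i=u_i+b_i$ with $u_i\in\mathcal U$ and $|b_i|\le s$, by a fixed rule.
2. Use private multiplicative weights to release estimates $a_v$ of $\langle v,\bar u\rangle$ for all $v\in\mathcal V$.
3. Use the Gaussian mechanism to release an estimate $\tilde b$ of $\bar b$.
4. Let $\Theta=\{\theta\in K:|\langle v,\theta-\tilde b\rangle-a_v|\le\eta/4\text{ for all }v\in\mathcal V\}$. If $\Theta$ is empty, output $0$.
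5. Output the result of Lemma 2.2 on $\Theta$ for the loss $\ell_x(\theta)=\min_{\theta'\in\Theta}\{\|x-\theta'\|+s|\theta-\theta'|\}$.

**Theorem 3.1.** *Algorithm 2 satisfies $\rho$-zCDP. If $\eta\le1$, $X\in K^n$ and $n\sqrt\rho\ge C\kappa^{3/4}/\eta^2$, then $f(\hat\theta;X)\le f(\bar x;X)+\eta$ with probability at least $3/4$. In particular, it is a $(2,\eta)$-solver of size $C\kappa^{3/4}/\eta^2$.*

### 3.2 Multiplicative Guarantees

Running a solver on a dilate of the warm-up ball gives our upper bounds.

**Theorem 3.2.** *For $\alpha,\beta\in(0,1]$, let*

$$N_1=\frac{d\log(2/\alpha)}{\alpha^2},\qquad N_2=\frac{\kappa^{3/4}}{\alpha^2},\qquad N_3=\frac{\sqrt\kappa}{\alpha}.$$

*For every norm on $\mathbb R^d$ and each $c\in\{1,2,3\}$, there is a $\rho$-zCDP algorithm with the following guarantee. If $n\sqrt\rho\ge C(N_c+\sqrt{\kappa J})\log(2J/\beta)$, then for every $X\in(RK)^n$,*

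$$\Pr\big[f(\hat\theta;X)\le(c+\alpha)\mathsf{OPT}+r\big]\ge1-\beta .$$

## 4 Lower Bounds on the Sample Complexity

In this section $r\le R/d$ and $d$ is sufficiently large. Implicit constants may depend on $c$ and $L$.

**Theorem 4.1.** *Every $\rho$-zCDP $c$-approximation on $n$ points satisfies the following.*

1. *In every norm, $n\sqrt\rho=\Omega(\sqrt{d\log(R/r)})$.*
2. *If $c<2$, then in some norm $n\sqrt\rho=\Omega(d)$.*
3. *If $c<2+\frac1{2L-1}$ for an integer $L\ge1$, then in some norm*
$$n\sqrt\rho=\Omega\Big((d/\log^3d)^{\frac{3L+1}{4L+2}}\Big).$$

Item 1 is the packing bound of [BS16]. Our algorithms also satisfy approximate DP, since zCDP implies it. The next theorem therefore shows that both jumps occur in that model too.

**Theorem 4.2.** *For each $c<2$, there is a norm in which every $(1,d^{-3})$-DP $c$-approximation needs $n=\Omega(d)$. For each $c<3$, there is a norm in which every such algorithm needs $n=\Omega(d^{2/3}/\log^5d)$.*

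### 4.1 The Hard Norm

At each level of the construction, an individual holds a secret *row* and a *label*. A label reveals one entry of every row. The norm contains tests that compare the rows stored in a vector with a label. Every true datapoint passes the tests of every true label, but a private output does not.

**Parameters.** Fix $L$ and a small constant $\eta$ with $1/\eta\in\mathbb N$. Let the integer $P$ tend to infinity, and put $q=\lceil\log P\rceil$, $N=P^{3L+1}$ and $W_l=P^{2l}$. Level $l\in[L]$ has $m_l$ rows of length $D_l$, and $k_l$ labels, where

$$m_l=P^{L+l},\qquad D_l=qP^{4L+2-2l},\qquad k_l=P^{3L+2-l}.$$

These choices give

$$(N/m_l)^2=D_l/q\ge k_l,\qquad (N/k_l)^2=W_{l-1},\qquad W_lD_l/q=k_lm_l=P^{4L+2},\qquad m_L=W_L. \tag{3}$$

Informally, a group of $t$ individuals can leak about $t^2\rho$ nats. The first relation in (3) thus keeps each row secret. The second stops the holders of a label from revealing much more than $W_{l-1}$ of its entries. The third controls the dimension.

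**Slots.** Storing all $m_l$ rows in separate coordinates would use too many dimensions, so rows share storage. We index rows by $g\in\mathbb Z_{m_l}$. Row $g$ uses a set $\Gamma_l(g)$ of $\tau$ *slots* from a set $S_l$.

An *assignment* is a partial map $o:S_l\to\mathbb Z_{m_l}$ with two properties:

- $b\in\Gamma_l(o(b))$ for every assigned slot $b$;
- for every row $g$, at most $2\eta\tau$ slots of $\Gamma_l(g)$ are assigned to other rows.

A restriction of an assignment is again an assignment. Write $y_o(g)=1-|o^{-1}(g)|/\tau\in[0,1]$.

**Lemma 4.3.** *One can choose $\tau=O(\log P)$, sets $S_l$ with $W_l\le|S_l|=O(W_l\log P)$, and maps $\Gamma_l$ with the following property. For every set $T$ of at most $6W_l$ rows, some assignment has $y_o\le\eta$ on $T$.*

**The Space.** A level-$l$ label is a tuple $\chi\in([D_l]\times[q])^{m_l}$. Choose unit vectors $v_\chi$ whose pairwise inner products are at most $1/q$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(q^2m_l\log P)$.

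A vector $z$ in our space consists of:

- an *address* $\lambda\in\mathbb R^{m_L}$;
- a matrix $A^l_b\in\mathbb R^{D_l\times q}$ for each level $l$ and each slot $b\in S_l$;
- a vector $B^l_j$, in the same space as the level-$l$ vectors $v_\chi$, for each $l$ and each $j\in\mathbb Z_{k_l}$.

By (3), the total dimension is $O(P^{4L+2}\log^3P)$. For every level $l$, assignment $o$, index $j$ and label $\chi$, define the linear *test*

$$\phi_{l,o,j,\chi}(z)=\sum_{a\in\mathbb Z_{m_L}}y_o(a\bmod m_l)\,\lambda_a+\frac1\tau\sum_{b\in\operatorname{dom}o}A^l_b(\chi_{o(b)})+\langle v_\chi,B^l_j\rangle. \tag{4}$$

For a level-$l$ matrix $A$, let $\omega(A)=\max\{\|A\|_\infty,\|A\|_1/(2D_l)\}$, where both norms are entrywise. Our norm is the following maximum, taken over all indices:

$$\|z\|=\max\Big\{\|\lambda\|_1,\ \ \frac1\tau\sum_{b\in S_l}\omega(A^l_b),\ \ \frac12|B^l_j|,\ \ |\phi_{l,o,j,\chi}(z)|\Big\}. \tag{5}$$

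### 4.2 The Hard Dataset

At each level, draw independent uniform rows $\nu^l_g\in[q]^{D_l}$ and independent uniform positions $u^l_{jg}\in[D_l]$. The $j$th true label is

$$\chi^l_j=\big(u^l_{jg},\,\nu^l_g(u^l_{jg})\big)_{g\in\mathbb Z_{m_l}}.$$

The address of $x_i$ is the basis vector indexed by $i\bmod m_L$. At level $l$, let $g=i\bmod m_l$ and $j=i\bmod k_l$, and let $M^l_i$ be the indicator matrix of the graph of $\nu^l_g$. The point $x_i$ has

$$A^l_b=M^l_i\ \text{ for all }b\in\Gamma_l(g),\qquad B^l_j=2v_{\chi^l_j}.$$

All its other components are zero.

**Lemma 4.4.** *We have $\|x_i\|\le3+2\eta$ and $\mathsf{OPT}\le1+3\eta$. Moreover, $\phi_{l,o,j,\chi^l_j}(x_i)\ge3$ for $j=i\bmod k_l$ and all $l,o$. The same holds if each $M^l_i$ is any $0/1$ matrix that has at most $2D_l$ ones and equals 1 on the graph of $\nu^l_g$.*

Appendix D shows that a private output with $\|\lambda\|_1=\Lambda$ fails the tests of some level on about a $1/L$ fraction of its address. Its cost is then at least about $\max\{1+\Lambda,\ 3-(1-1/L)\Lambda\}$, which is at least $2+\frac1{2L-1}$.

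## 5 Conclusion and Limitations

Over all norms, the optimal zCDP exponents just above ratios 1, 2 and 3 are $1$, $3/4$ and $1/2$. We have not determined $\gamma(c)$ at any fixed $c\in[2,3]$. Under approximate DP, our lower bound just above 2 has exponent $2/3$ rather than $3/4$. Finally, Algorithm 2 uses nets of superpolynomial size, and we do not know whether its guarantee can be achieved in polynomial time.

## A Preliminaries

An algorithm is $\rho$-zCDP if, whenever one datapoint is replaced, its two output distributions have Rényi divergence of order $a$ at most $a\rho$, for all $a>1$. We use the following published facts.

- **Basic properties** [BS16]. Budgets add under adaptive composition. Replacing $t$ points multiplies $\rho$ by $t^2$. Adding $\sigma G$ to a statistic of Euclidean sensitivity $h$ is $h^2/(2\sigma^2)$-zCDP. Also, $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
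- **Exponential mechanism** [MT07]. Given $k$ scores of sensitivity $h$, an $\varepsilon$-DP algorithm selects one within $(2h/\varepsilon)\log(k/\beta)$ of the best, with probability at least $1-\beta$.
- **Private multiplicative weights** ([HR10], in the form of [BBNS19, Lemma 2.3]). Take $k$ queries with values in $[-1,1]$ on a finite universe $\mathcal U$. Their averages can be released under $\rho$-zCDP with expected maximum error $O\big((\log2|\mathcal U|)^{1/4}(\log2k)^{1/2}(n\sqrt\rho)^{-1/2}\big)$.

If $S$ is a sum of independent $[0,1]$-valued variables and $\mathbb ES\le\mu$, the Chernoff bounds give

$$\log\mathbb Ee^S\le2\mu,\qquad\Pr[S>h]\le(e\mu/h)^h\quad\text{for }h>\mu. \tag{6}$$

**Lemma A.1.** *Given a $(c,\eta)$-solver of size $N$, there is a $\rho$-zCDP algorithm on $K^n$ that achieves cost at most $c\,\mathsf{OPT}+2\eta$ with probability $1-\beta$, provided $n\sqrt\rho\ge C(N+1/\eta)\log(2/\beta)$.*

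*Proof.* Run $k=\lceil\log_2(2/\beta)\rceil$ independent copies, each with budget $\rho/(2k)$. Except with probability $\beta/2$, one of them succeeds. Select among the outputs by the exponential mechanism with $\varepsilon=\sqrt\rho$. The score $f(\cdot;X)$ has sensitivity $2/n$, so the selection loses at most $\eta$, except with probability $\beta/2$. ∎

**Lemma A.2.** *Let a dataset be determined by random variables $(\zeta,\xi)$, where resampling $\xi$ given $\zeta$ changes at most $t$ points. Let $E(\theta,\zeta,\xi)$ be an event whose conditional probability given $\zeta$ is at most $p$ for every fixed $\theta$. If $\hat\theta$ is the output of a $\rho$-zCDP algorithm, then*

$$\Pr[E(\hat\theta,\zeta,\xi)]\le e^{t^2\rho}\sqrt p .$$

*For a $(1,\delta)$-DP algorithm and $t=1$, the probability is at most $ep+\delta$.*

*Proof.* Let $\theta'$ be the output after resampling $\xi$. It is independent of $\xi$ given $\zeta$, so $\Pr[E(\theta',\zeta,\xi)]\le p$. Condition on $\zeta$ and both values of $\xi$. The two output laws $Q,Q'$ have order-2 Rényi divergence at most $2t^2\rho$. Cauchy–Schwarz then gives $Q(E)\le e^{t^2\rho}\sqrt{Q'(E)}$. Now average and apply Jensen's inequality. For the last claim, use $Q(E)\le eQ'(E)+\delta$ instead. ∎

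## B Proofs for Section 2

*Proof of Lemma 2.2.* Put $T=\lceil n^2\rho\rceil$, $\sigma^2=2s^2T/(n^2\rho)$ and $\sigma_t=\sigma\sqrt{2T-t}$. Define

$$h(z)=\max_{\theta\in\Theta}\langle z,\theta\rangle,\qquad\Phi_t(z)=\mathbb E\,h(z+\sigma_tG).$$

The gradient $\nabla h$ exists almost everywhere and lies in $\Theta$. Start at $z_0=0$, and for $t=0,\dots,T-1$ do the following.

1. Let $\theta_t$ be the average of $16T$ independent samples of $\nabla h(z_t+\sigma_tG)$.
2. Let $v_t$ be the average over $i$ of a subgradient of $\ell_{x_i}$ at $\theta_t$.
3. Set $z_{t+1}=z_t-v_t+\sigma G_t$, with a fresh Gaussian $G_t$.

Output the average of the $\theta_t$. Each $v_t$ has sensitivity $2s/n$, so the algorithm is $\rho$-zCDP.

Comparing $\Theta$ with its two-point subsets shows that its Euclidean diameter is at most $\sqrt{2\pi}\,w$. For a unit vector $v$, Gaussian integration by parts gives

$$v^\top\nabla^2\Phi_t(z)v=\sigma_t^{-1}\,\mathbb E\big[\langle v,\nabla h(z+\sigma_tG)\rangle\langle v,G\rangle\big]\le\frac w{\sigma\sqrt T}.$$

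For the inequality, subtract from the first factor the midpoint of its range. Since $\sigma_{t+1}^2+\sigma^2=\sigma_t^2$, it follows that

$$\mathbb E\Phi_{t+1}(z_{t+1})=\mathbb E\Phi_t(z_t-v_t)\le\mathbb E\Phi_t(z_t)-\mathbb E\langle v_t,\nabla\Phi_t(z_t)\rangle+\frac{s^2w}{2\sigma\sqrt T}.$$

We have $\Phi_0(0)=\sigma w\sqrt{2T}$. For any fixed $\theta\in\Theta$, we have $\mathbb E\Phi_T(z_T)\ge-\sum_t\mathbb E\langle v_t,\theta\rangle$. The diameter bound also gives $\mathbb E|\theta_t-\nabla\Phi_t(z_t)|\le\sqrt{2\pi}\,w/(4\sqrt T)$. Summing over $t$ yields

$$\frac1T\sum_t\mathbb E\langle v_t,\theta_t-\theta\rangle\le\Big(2+\frac1{2\sqrt2}+\frac{\sqrt{2\pi}}4\Big)\frac{sw}{n\sqrt\rho}\le\frac{3sw}{n\sqrt\rho}.$$

Convexity of the losses completes the proof. ∎

*Proof of Theorem 2.3.* The loss $\ell_x$ is convex, is 1-Lipschitz in $|\cdot|$, and is at most $\|x-\cdot\|$. Thus $|b_i|\le\|x_i-\theta_0\|\le3$. Given $\theta_0$, the average $\bar b$ has sensitivity $6/n$, which proves privacy.

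We have $\|\theta^\star\|\le f(\theta^\star;X)+f(0;X)\le2$, so $\theta^\star\in\Theta$. If $\mathcal E\ge0$ is the excess error in step 2, then

$$\|\bar a\|\le\frac1n\sum_i\ell_{x_i}(\theta_0)\le\mathsf{OPT}+\mathcal E.$$

Since $\theta_0+\bar b=\bar x-\bar a$, inequality (2) gives

$$f(\hat\theta;X)\le3\,\mathsf{OPT}+\mathcal E+\frac{6\|G\|}{n\sqrt\rho}.$$

The width of $2K$ is at most $2\sqrt\kappa$. The last two terms therefore have total expectation at most $(6\sqrt2+6)\sqrt\kappa/(n\sqrt\rho)\le\eta/2$. Apply Markov's inequality. ∎

*Proof of Theorem 2.4.* Let $z_0=0$ and $R_j=4R\,2^{-j}$. For $j<J$, form $Y_j$ from $X$ by replacing each point outside $z_j+R_jK$ with $z_j$. Rescale this ball to $K$ and apply Lemma A.1 to Algorithm 1. Use $\eta=1/20$, budget $\rho/(2J)$ and failure probability $\beta/(2J)$. Call the result, scaled back, $z_{j+1}$.

For each $j\in[J]$, release the number of points of $X$ in $z_j+R_jK$, with Gaussian noise of variance $J/\rho$. Output $(z_j,R_j)$ for the largest $j$ whose noisy count is at least $0.9n$, or for $j=0$ if there is none. Composition gives privacy. With probability $1-\beta$, all solver calls succeed and all counts are accurate to within $0.05n$. Assume this event.

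Let $j^*$ be the first index with $R_j<100\Delta$, or $J$ if there is none. We claim that $\|z_j-\theta^\star\|\le R_j/2$ for all $j\le j^*$. This holds for $j=0$. Suppose it holds for some $j<j^*$. Then no point within $\Delta$ of $\theta^\star$ is replaced, so

$$f(\theta^\star;Y_j)\le\Delta+0.01\cdot1.5R_j\le0.025R_j.$$

It follows that

$$\|z_{j+1}-\theta^\star\|\le f(z_{j+1};Y_j)+f(\theta^\star;Y_j)\le0.2R_j\le R_{j+1}/2,$$

which proves the claim.

Either $j^*=0$ or $R_{j^*}\ge50\Delta$. In both cases, ball $j^*$ contains at least $0.99n$ points. Hence $\hat R\le R_{j^*}\le\max\{100\Delta,r\}$.

The chosen ball contains a fraction $p\ge0.85$ of the data. As in the growth lemma of [HSU24], the triangle inequality gives

$$0\ge f(\theta^\star;X)-f(z;X)\ge(2p-1)\|z-\theta^\star\|-2p\hat R .$$

Therefore $\|z-\theta^\star\|\le3\hat R$. ∎

## C Proofs for Section 3

*Proof of Theorem 3.1.* The average $\bar b$ has sensitivity $2s/n$. Once $\Theta$ has been released, each $\ell_x$ is convex, is $s$-Lipschitz, and depends on a single datapoint. Privacy follows by composition.

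Since $\mathcal V\subset K^\circ$, the multiplicative weights guarantee and (1) give

$$\mathbb E\max_{v\in\mathcal V}|\langle v,\bar x-\tilde b\rangle-a_v|=O\Big(\frac{\kappa^{3/8}}{(n\sqrt\rho)^{1/2}}+\frac{s\sqrt\kappa}{n\sqrt\rho}\Big)\le\frac\eta{32}.$$

Thus $\bar x\in\Theta$ with probability at least $7/8$.

Every element of $K^\circ$ is within Euclidean distance $s$ of $\mathcal V$. Hence any $\theta,\theta'\in\Theta$ satisfy $\|\theta-\theta'\|\le\eta/2+s|\theta-\theta'|$. Consequently,

$$\|x-\theta\|-\eta/2\le\ell_x(\theta)\le\|x-\theta\|\qquad\text{for all }\theta\in\Theta .$$

Since $\Theta\subset K$, step 5 has expected excess error $O(s\sqrt\kappa/(n\sqrt\rho))\le\eta/16$. This error is at most $\eta/2$ with probability at least $7/8$. When both events hold, comparing with $\bar x$ gives $f(\hat\theta;X)\le f(\bar x;X)+\eta$. The last claim of the theorem follows from (2). ∎

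*Proof of Theorem 3.2.* The exponential mechanism on an $\eta/2$-net of $2K$, taken in $\|\cdot\|$, is a $(1,\eta)$-solver of size $O(d\log(2/\eta)/\eta)$. We therefore have a solver for each $c\in\{1,2,3\}$. Set

$$c'=c+\alpha/2,\qquad h=\frac{6c'}{c'-1},\qquad\eta=\frac{\alpha}{4\cdot10^4h}.$$

Then $\eta=\Theta(\alpha)$ for $c\ge2$, and $\eta=\Theta(\alpha^2)$ for $c=1$.

Obtain $(z,\hat R)$ from Theorem 2.4, using half of $\rho$ and half of $\beta$. Let $y_i=x_i$ if $\|x_i-z\|\le h\hat R$, and let $y_i=z$ otherwise. Use the other halves to run Lemma A.1 on $Y$ in the ball $z+h\hat RK$.

A replaced point satisfies $\|x_i-\theta^\star\|\ge(h-3)\hat R=3\hat R(c'+1)/(c'-1)$. For such a point,

$$\|x_i-y_i\|+c'\|y_i-\theta^\star\|\le\|x_i-\theta^\star\|+3(c'+1)\hat R\le c'\|x_i-\theta^\star\|.$$

For every other point, the two ends of this display are equal. Therefore

$$f(\hat\theta;X)\le\frac1n\sum_i\|x_i-y_i\|+c'f(\theta^\star;Y)+2\eta h\hat R\le c'\,\mathsf{OPT}+2\eta h\hat R .$$

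Finally, use $\hat R\le10^4\,\mathsf{OPT}+r$. ∎

## D Proofs for Section 4

A lower bound for a norm of dimension below $d$ extends to dimension $d$. To see this, take its $\ell_\infty$-sum with any norm on the remaining coordinates and project the output. By scaling, we may take $R=4$, so that $r=o(1)$.

### D.1 Items 1 and 2 of Theorem 4.1

For item 1, a volume argument gives a $3r$-separated subset of $RK$ of size at least $(R/3r)^d$. Let all datapoints equal one uniformly random element of this set. Then $\mathsf{OPT}=0$, and Lemma A.2 gives $2/3\le e^{n^2\rho}(3r/R)^{d/2}$.

For item 2, fix $\eta>0$ with $(1-\eta)(2-\eta)>c$ and $\eta<1$. Let $q$ be a large constant and $k=\lfloor d/q\rfloor$. Equip $(\mathbb R^q)^k$ with the norm $\max_j\|z_j\|_1$. Draw independent uniform $\sigma_j\in[q]$, and let $x_i=2e_{j,\sigma_j}$ for $j=i\bmod k$. The vector $\sum_je_{j,\sigma_j}$ shows that $\mathsf{OPT}\le1$. A successful output therefore has norm at most 4.

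Suppose that $n\sqrt\rho\le k$. Each $\sigma_j$ then affects $t$ points, where $t^2\rho\le4$. By Lemma A.2,

$$\Pr\big[\|\hat\theta\|\le4\text{ and }|\hat\theta_{j,\sigma_j}|>\eta\big]\le e^4\sqrt{4/(\eta q)}\le\eta/10 .$$

With probability at least $0.9$, this event occurs for at most $\eta n$ of the individuals. In that case, an output of norm at most 4 costs at least $(1-\eta)(2-\eta)>c+r$. This contradicts the success probability. ∎

### D.2 Geometry of the Hard Instance

*Proof of Lemma 4.3.* Let $\tau=\lceil\log(3m_L)\rceil/\eta$. Let $S_l$ consist of $\tau$ blocks of $100W_l/\eta$ slots each. Every row independently picks one uniform slot from each block.

Fix a set of $h\le12W_l$ rows, and expose its $\tau h$ choices in turn. Each choice repeats an earlier one with conditional probability at most $\eta/e^2$. The probability of at least $\eta\tau h$ repeats is thus at most

$$\binom{\tau h}{\eta\tau h}(\eta/e^2)^{\eta\tau h}\le e^{-\eta\tau h}\le(3m_l)^{-h}.$$

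By a union bound, we can fix $\Gamma_l$ such that

$$|\Gamma_l(T')|\ge(1-\eta)\tau|T'|\qquad\text{whenever }|T'|\le12W_l. \tag{7}$$

If $T$ is empty, use the empty assignment. Otherwise start with $T^+=T$. While some row outside $T^+$ has more than $2\eta\tau$ slots in $\Gamma_l(T^+)$, add it to $T^+$. After $|T|$ additions we would have $|\Gamma_l(T^+)|<(1-\eta)\tau|T^+|$, contrary to (7). So the process stops with $|T^+|<2|T|$.

By (7) and Hall's theorem, we can give each row of $T^+$ its own $(1-\eta)\tau$ slots. A row in $T^+$ then has at most $\eta\tau$ slots assigned to others. A row outside $T^+$ has at most $2\eta\tau$, by the stopping rule. ∎

*Proof of Lemma 4.4.* Let $g=i\bmod m_l$. Evaluated at $x_i$, the first two terms of (4) sum to

$$y_o(g)+\frac1\tau\sum_{b\in\Gamma_l(g)\cap\operatorname{dom}o}M^l_i(\chi_{o(b)}).$$

By the definition of an assignment, this lies in $[0,1+2\eta]$. If $\chi$ is a true label, then $M^l_i(\chi_g)=1$, so the sum is at least 1. This proves the lower bound on the test. It also proves $\|x_i\|\le3+2\eta$, because the other terms of (5) are at most 1.

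Let $\mu$ have zero address, zero matrices, and $B^l_j=2v_{\chi^l_j}$ for *all* $l$ and $j$. At $x_i-\mu$, the first three terms of (5) are at most 1. The last term of (4) at $x_i-\mu$ is:

- $0$, if $j=i\bmod k_l$;
- $-2$, if $j\ne i\bmod k_l$ and $\chi=\chi^l_j$;
- at most $2/q$ in absolute value, otherwise.

In the second case $\chi$ is a true label, so the test lies in $[-1,-1+2\eta]$. Hence $\|x_i-\mu\|\le1+2\eta+2/q\le1+3\eta$ in all cases. ∎

### D.3 Item 3 of Theorem 4.1

Choose $\eta$ so that

$$c(1+3\eta)+50\eta<2+\tfrac1{2L-1}. \tag{8}$$

Take the largest $P$ for which the space has dimension at most $d$. Then $P^{4L+2}=\Omega(d/\log^3d)$, so it suffices to rule out $n\sqrt\rho\le N$. Suppose that this inequality holds. By item 1, we may also assume that $n\to\infty$.

By Lemma 4.4 and (8), a successful output has norm at most 6. Replace any output of larger norm by $0$, and write the result as $\hat\theta=(\lambda,A,B)$. Put $\Lambda=\|\lambda\|_1\le6$.

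A level-$l$ row is held by at most $\lceil n/m_l\rceil$ individuals, and a label by at most $\lceil n/k_l\rceil$. By (3), the number $t$ of holders satisfies

$$t^2\rho\le4D_l/q\ \text{ for a row},\qquad t^2\rho\le4W_{l-1}\ \text{ for a label}. \tag{9}$$

**Step 1: Choosing a Level and an Assignment.** The choices in this step depend only on $\hat\theta$, and are made by a fixed rule.

The *weight* of a level-$l$ row $g$ is the sum of $|\lambda_a|$ over all $a\equiv g\pmod{m_l}$. Call the row *heavy* if its weight is at least $1/W_l$, or if $l=L$. Its *ancestors* are the rows $g\bmod m_{l'}$ at levels $l'<l$. Let $T_l$ be the set of heavy level-$l$ rows with no heavy ancestor.

Each address index contributes to exactly one row in these sets. We can therefore choose $l$ such that $T_l$ has total weight at least $\Lambda/L$. We have $|T_l|\le6W_l$, where the case $l=L$ uses $m_L=W_L$. Each row in $T_l$ has weight at most $6/W_{l-1}$, because either $l=1$ or its parent is not heavy.

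Take the assignment that Lemma 4.3 provides for $T_l$. Remove from its domain every slot with $\omega(A^l_b)>1/(\eta W_{l-1})$, and call the result $o$. Since $\sum_b\omega(A^l_b)\le6\tau$, at most $6\tau\eta W_{l-1}$ slots are removed. Each removal raises one value of $y_o$ by $1/\tau$. Using $y_o\le1$ outside $T_l$, the first term of (4) at $\hat\theta$ is at most

$$(1-1/L)\Lambda+6\eta+36\eta. \tag{10}$$

To bound the second term of (4), define

$$Z_g(u)=\frac1\tau\sum_{b\in o^{-1}(g)}\big|A^l_b(u,\nu^l_g(u))\big|,\qquad\bar Z=\sum_g\frac1{D_l}\sum_{u\in[D_l]}Z_g(u).$$

The removal of slots ensures that $0\le Z_g(u)\le1/(\eta W_{l-1})$.

**Step 2: The Rows Stay Secret.** We show that $\bar Z\le q^{-1/2}$ with probability $1-o(1)$.

Fix any level $l$, row $g$ and slot $b$. Call a position *hidden* if it is not among the positions $u^l_{jg}$, $j\in\mathbb Z_{k_l}$. With the convention $0/0=0$, put

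$$S=\sum_{u\text{ hidden}}\frac{|A^l_b(u,\nu^l_g(u))|}{\omega(A^l_b)}. \tag{11}$$

Condition on all the randomness of the dataset except the hidden entries of $\nu^l_g$. These entries affect only the holders of row $g$. For a fixed output, $S$ is a sum of independent $[0,1]$-valued variables with total mean at most $2D_l/q$. By (6), it exceeds $14D_l/q$ with probability at most $e^{-10D_l/q}$.

By Lemma A.2 and (9), the same event has probability at most $e^{-D_l/q}$ for the actual output. There are only polynomially many triples $(l,g,b)$, so with probability $1-o(1)$ none of these events occurs. At most $k_l\le D_l/q$ positions of a row are not hidden. Hence, for large $P$,

$$\bar Z\le\frac{15}q\cdot\frac1\tau\sum_b\omega(A^l_b)\le\frac{90}q\le q^{-1/2}.$$

**Step 3: The Labels Stay Secret.** Fix $l$ and $j$. Condition on all the randomness of the dataset except the positions $(u^l_{jg})_g$. These positions affect only the holders of label $j$. We bound two events.

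The first event is that the output selects level $l$, that $\bar Z\le q^{-1/2}$, and that $\sum_gZ_g(u^l_{jg})>\eta$. For a fixed output, $\bar Z$ does not depend on these positions. Apply (6) to the variables $\eta W_{l-1}Z_g(u^l_{jg})$, and then apply Lemma A.2 with (9). The event has probability at most

$$\Big[e^4\Big(\frac e{\eta\sqrt q}\Big)^{\eta^2/2}\Big]^{W_{l-1}}=o(1).$$

The second event is that $|\langle v_{\chi^l_j},B^l_j\rangle|>\eta$. We have $|B^l_j|\le12$, and the Gram matrix of any $q$ distinct vectors $v_\chi$ has operator norm at most 2. Once $q\eta^2>288$, a fixed output therefore has fewer than $q$ labels with such a large inner product. Under the conditioning, $\chi^l_j$ is uniform over $D_l^{m_l}$ labels. Since $W_{l-1}\le m_l$, Lemma A.2 bounds the probability of this event by

$$e^{4m_l}\sqrt q\,D_l^{-m_l/2}=o(1).$$

**Step 4: The Cost.** Combine Steps 2 and 3 by a union bound over the $L$ levels and Markov's inequality over the individuals. With probability $1-o(1)$, all but $\eta n/3$ individuals $i$ have the following property: for the selected $(l,o)$ and $j=i\bmod k_l$, each of the last two terms of $\phi_{l,o,j,\chi^l_j}(\hat\theta)$ is at most $\eta$.

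The same test is at least 3 at $x_i$, and its value at $x_i-\hat\theta$ is at most $\|x_i-\hat\theta\|$. With (10), this gives

$$f(\hat\theta;X)\ge3-(1-1/L)\Lambda-45\eta. \tag{12}$$

The address term of the norm gives

$$f(\hat\theta;X)\ge1+\Lambda-\frac2n\sum_i|\lambda_{i\bmod m_L}|\ge1+\Lambda-12\Big(\frac1{m_L}+\frac1n\Big)\ge1+\Lambda-\eta. \tag{13}$$

Add $L$ times (12) to $L-1$ times (13), which cancels $\Lambda$. We obtain

$$f(\hat\theta;X)\ge2+\frac1{2L-1}-45\eta$$

with probability $1-o(1)$. By (8) and Lemma 4.4, this exceeds $c\,\mathsf{OPT}+r$, a contradiction. ∎

### D.4 Approximate Differential Privacy

Under approximate DP, a small group of individuals can release a row that they all hold exactly. We prevent this by giving each holder a noisy copy.

**Lemma D.1.** *Let $\xi,G_1,\dots,G_t$ be independent standard Gaussians in $\mathbb R^p$. Let $Y$ be a finite-valued $(1,\delta)$-DP function of $(\xi+sG_i)_{i\le t}$. Let $H(y)$ be the relative entropy of the law of $\xi$ given $Y=y$, with respect to its prior. Then*

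$$\Pr[H(Y)>8t^2/s^2]\le p\sqrt\delta.$$

*Proof.* Let $E=\{y:H(y)>8t^2/s^2\}$ and $\beta=\Pr[Y\in E]$. Define

$$Q_y(\xi)=\Pr[Y=y\mid\xi],\qquad\psi_i(y,\xi)=\mathbb E[G_i\mid Y=y,\xi],\qquad V_i=\mathbb E\big[\mathbf 1_E(Y)|\psi_i(Y,\xi)|^2\big].$$

Each nonzero $Q_y$ is smooth and positive. Differentiating the Gaussian density gives $\nabla Q_y=s^{-1}Q_y\sum_i\psi_i$. The log-Sobolev inequality $\operatorname{Ent}(Q_y)\le\frac12\mathbb E[|\nabla Q_y|^2/Q_y]$ now yields

$$\frac{8\beta t^2}{s^2}\le\sum_{y\in E}\operatorname{Ent}(Q_y)\le\frac t{2s^2}\sum_iV_i .$$

So $V_i\ge16\beta$ for some $i$. Fix this $i$, and put $Z=\mathbf 1_E(Y)\langle\psi_i(Y,\xi),G_i\rangle_+$. Then $V_i\le\mathbb EZ$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb EZ^2\le\mathbb E|G_i|^4\le3p^2$.

Define $Z'$ like $Z$, but with $Y$ computed from an independent replacement for $G_i$. That output and $\xi$ are jointly independent of $G_i$, so

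$$\mathbb EZ'\le\sqrt{\beta V_i/(2\pi)}\le V_i/10.$$

Privacy gives $\Pr[Z>h]\le e\Pr[Z'>h]+\delta$. Integrate this up to $h_0=p\sqrt{3/\delta}$, and use the second moment beyond $h_0$. We obtain

$$V_i\le eV_i/10+2p\sqrt{3\delta}.$$

Thus $16\beta\le V_i\le5p\sqrt\delta$. ∎

*Proof of Theorem 4.2.* For $c<2$, repeat Appendix D.1 with $n\le k$ and the last claim of Lemma A.2.

For $c<3$, use the space with $L=1$ and drop the level index. Put $s=q^{-3}$, and suppose that $n\le sN$. Since $sN=\Omega(d^{2/3}/\log^5d)$, it suffices to reach a contradiction.

Draw a standard Gaussian matrix $\xi_g\in\mathbb R^{D\times q}$ for each row, and let $\nu_g(u)=\arg\max_\sigma\xi_g(u,\sigma)$. For a holder $i$ of row $g$, let $F_i=\xi_g+sG_i$, with independent standard Gaussian matrices $G_i$. Set

$$M_i(u,\sigma)=\mathbf 1\big[F_i(u,\sigma)\ge\max_{\sigma'}F_i(u,\sigma')-q^{-2}\big].$$

Replace $M_i$ by zero if it has more than $2D$ ones. This ensures that $\|x_i\|\le4$ always holds.

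With probability $1-o(1)$, all entries of all $G_i$ are at most $q/2$ in absolute value. Each $M_i$ is then 1 on the graph of $\nu_g$ before the replacement. For a fixed $u$, the expected number of ones is at most $1+\binom q2q^{-2}\le3/2$. By Hoeffding's inequality, no replacement occurs, again with probability $1-o(1)$. Lemma 4.4 therefore applies with probability $1-o(1)$.

Truncate the output as in Appendix D.3, and round it to a finite $\eta$-net of $6K$. Rounding changes the cost by at most $\eta$, which (8) allows. Step 1 is unchanged. Step 3 holds by the last claim of Lemma A.2, since each label has at most one holder. For $L=1$, Step 4 needs only (12). It remains to replace Step 2.

Fix a row $g$. It has $t\le2sP^2$ holders, so $8t^2/s^2\le32D/q$. Condition on all the randomness of the dataset except the entries of $\xi_g$, and of its holders' matrices $G_i$, at hidden positions. The output is then a DP function of the holders' noisy hidden entries. By Lemma D.1, their posterior relative entropy is at most $32D/q$, except with probability $Dq\sqrt\delta$.

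Outside this exceptional event, the variational formula for relative entropy and (6) bound the posterior mean of (11) by $32D/q+4D/q$, for every slot $b$. The positions that are not hidden contribute at most a further $D/q$.

The assignment $o$ and the numbers $\omega(A_b)$ are functions of the output. Summing over the rows therefore gives

$$\mathbb E\bar Z\le\frac{37}q\,\mathbb E\Big[\frac1\tau\sum_b\omega(A_b)\Big]+6mDq\sqrt\delta=O(1/q).$$

Here we used $mDq\le d$ and $\delta=d^{-3}$. By Markov's inequality, $\bar Z\le q^{-1/2}$ with probability $1-o(1)$, as Step 2 requires. ∎
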